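# COMPLETELY NON CONVEX PROBLEMS FOR WAVE OPERATORS AND DARBOUX INTEGRABILITY

Claude

*Autonomous unpublished manuscript*

We ask for which wave operators $P=\partial_t^2-\Delta+V$, with real analytic $V$, every superlinear integral functional of $Pu$ has a minimum under prescribed Cauchy data on the boundary, with no convexity assumption. In two or more space dimensions no potential has this property. In one space dimension every Darboux integrable operator has it. We prove the converse for two classes of potentials. The first consists of the time independent potentials that are analytic and bounded below on the line; here the property singles out zero and the multi-soliton potentials of the Korteweg–de Vries equation. The second consists of the rational potentials that are time independent or have at most double poles off the characteristic lines.

## Introduction.

Caligaris proved in [1] that a superlinear integral functional, whose integrand has a finite convex envelope, attains its minimum on the space $L^1_0(0,1)$ of functions with zero integral. The integrand need not be convex and the space is not decomposable. The reason is that, on this space, every value of the convexified functional is also a value of the original one.

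The space $L_0^1(0,1)$ is the closure of $\{u':u\in C_c^\infty(0,1)\}$. We may therefore replace the derivative by a partial differential operator $P$ on a bounded open set $\Omega$, call $\mathcal N$ the closure of $\{Pu:u\in C_c^\infty(\Omega)\}$ in $L^1(\Omega)$, and consider the problem

$$
\text{Minimize}\ \Big\{I_f(v)=\int_\Omega f(y,v(y))\,dy\ :\ v\in\mathcal N\Big\}. \tag{1}
$$

For which $P$ does (1) have a solution for every superlinear $f$? We study this question for

$$P=\partial_t^2-\Delta+V(x,t),\qquad y=(x,t)\in\mathbf R^d\times\mathbf R,$$

with $V$ real analytic. Problem (1) then asks for the cheapest force that produces a vibration with prescribed Cauchy data on $\partial\Omega$.

The answer is negative for every $V$ when $d\ge2$ (theorem 3). When $d=1$ it is positive if $P$ is *Darboux integrable*, that is, if $Pu=0$ can be solved by finite expressions in two arbitrary functions of $t-x$ and $t+x$ and their derivatives (theorem 4).

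Our main results show that this formal integrability is also necessary, in two classes of potentials.

- If $V=V(x)$ is analytic and bounded below on $\mathbf R$, all problems (1) are solvable if and only if $V$ is zero or a multi-soliton potential (theorem 6).
- If $V(x,t)$ is rational, and either has at most double poles off the characteristic lines or does not depend on $t$, all problems (1) are solvable if and only if $P$ is Darboux integrable (theorem 10).

For example, with $V=-a\cosh^{-2}x$ or $V=ax^{-2}$, convexity can be dispensed with exactly when $a\in\{0,2,6,12,\dots\}$. Whenever existence fails, it already fails for a double well integrand of quadratic growth.

The two subjects are linked as follows. A minimizer of a double well problem carried by a Cantor set of characteristics produces a wave that stays in an arbitrarily narrow characteristic strip. Analytic continuation of such waves then forces integrability.

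## Some Notations and Preliminaries.

Throughout, $\Omega\subset\mathbf R^d\times\mathbf R$ is non-empty, bounded and open, and $V$ is real valued and analytic near $\overline\Omega$. We take $P$ and $\mathcal N$ as above. An *integrand* is a normal proper lower semicontinuous integrand $f:\Omega\times\mathbf R\to\mathbf R\cup\{+\infty\}$ in the sense of [2]. Its conjugates in the last variable are $f^*$ and $f^{**}$, and $R(I_f)=\{I_f(v):v\in\mathcal N\}$. As in [1] we use the basic growth condition

$$(B.G.C.)\qquad \forall p\in\mathbf R\quad\exists\gamma_p\in L^1(\Omega)\quad\text{such that}\quad f^*(y,p)\le\gamma_p(y).$$

The existence property that we study is

$$(E.P.)\qquad I_f\text{ attains its infimum on }\mathcal N\text{ for every integrand satisfying (B.G.C.).}$$

Non-zero boundary data are included, since (B.G.C.) is preserved when $v$ is translated by an integrable function.

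We first reduce (E.P.) to a linear condition, by the usual extreme point method.

THEOREM 1. *The following statements are equivalent.*

(i) *(E.P.) holds.*

(ii) *For every compact $E\subset\Omega$, the functional $\int_\Omega(|v|-1_E)^2dy$ has a minimum on $\mathcal N$.*

(iii) *For every $E\subset\Omega$ of positive measure there is a bounded $h\in\mathcal N$, $h\neq0$, vanishing outside $E$.*

*When they hold, $R(I_{f^{**}})\subset R(I_f)$ for every integrand satisfying (B.G.C.).*

*Proof.* Clearly (i) implies (ii). Assume (ii). If $\varphi\in C_c^\infty(\Omega)$ and $\theta$ is smooth and periodic, then

$$P\big(k^{-2}\varphi\,\theta(kt)\big)=\varphi\,\theta''(kt)+O(1/k).$$

Take $0\le\varphi\le1$ close to $1_E$ in $L^2$, and take $|\theta''|\le1$ with equality outside a small part of the period. This shows that the infimum in (ii) is zero. A minimizer therefore satisfies $|h|=1_E$, and (iii) follows by inner regularity.

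Assume (iii), and let $v\in\mathcal N$ with $I_{f^{**}}(v)<+\infty$. By (B.G.C.), $f(y,\cdot)$ is superlinear for a.e. $y$, so the convex hull of its epigraph is closed. Measurable selection [3] gives measurable functions $\alpha\le v\le\beta$ and $p$ such that

$$f(y,z)=f^{**}(y,v(y))+p(y)(z-v(y))\qquad\text{for }z\in\{\alpha(y),\beta(y)\}.\tag{2}$$

Partition $\Omega$, up to a null set, into countably many sets $A$ on which $\alpha,\beta,p$ are bounded. For each $A$, the set

$$\Big\{w\in L^\infty(A):\ \alpha\le w\le\beta,\quad (w-v)1_A\in\mathcal N,\quad\int_Ap\,(w-v)\,dy=0\Big\}$$

is non-empty, convex and weak\* compact. Let $w$ be an extreme point.

Suppose that $\alpha+\varepsilon\le w\le\beta-\varepsilon$ on a set of positive measure. Applying (iii) to two disjoint parts of this set, we find a bounded non-zero $h\in\mathcal N$, carried by it, with $\int ph=0$. This contradicts extremality. Hence $w\in\{\alpha,\beta\}$ a.e.

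Gluing these functions and using (2), we get $I_f(w)=I_{f^{**}}(v)$. Since $f(y,z)\ge|z|-\max(\gamma_1,\gamma_{-1})$, the function $w$ is integrable. Thus $w-v=\sum_A(w-v)1_A$ belongs to $\mathcal N$, which proves the inclusion of the ranges.

Finally, $I_{f^{**}}$ has weakly compact level sets [2], so it has a minimum on $\mathcal N$. This minimum is a value of $I_f$, and $I_f\ge I_{f^{**}}$. Hence (i) holds. ■

The elements of $\mathcal N$ with small support are the sources that do not radiate.

LEMMA 2. *Let $B$ be a closed ball such that the concentric ball $4B$ lies in $\Omega$. Let $h\in L^\infty$ vanish outside $B$.*

(a) *If $h\in\mathcal N$, then $h=Pu$ for some $u\in H^1$ supported in $4B$. When $d=1$, $u$ is continuous.*

(b) *If $\int hw=0$ for every smooth solution of $Pw=0$ in $\Omega$, then $h\in\mathcal N$.*

*Proof.* Modify $V$ away from $\overline\Omega$ so that it is smooth and compactly supported in $\mathbf R^{d+1}$. Under either hypothesis, $h$ is orthogonal to all global smooth solutions $w$ of $Pw=0$.

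Let $u$ be the finite energy solution of $Pu=h$ that vanishes in the past. At any time $T$ later than $B$, Green's formula gives

$$0=\int hw=\int_{t=T}(u_tw-uw_t)\,dx.$$

The Cauchy data of $w$ at time $T$ are arbitrary, so $u$ also vanishes at all times later than $B$. By finite propagation speed, $u$ is supported in $4B$.

If $d=1$, then $u$ is the convolution of $h-Vu\in L^1$ with a bounded fundamental solution, so it is continuous. Finally, the mollifications $u_\varepsilon$ belong to $C_c^\infty(\Omega)$ and $Pu_\varepsilon\to h$ in $L^1$. Hence $h\in\mathcal N$. ■

## Non convex problems in several space dimensions.

This is the simpler case, and the potential plays no role in it.

THEOREM 3. *If $d\ge2$, (E.P.) fails for every real analytic $V$.*

*Proof.* Take $B$ as in lemma 2. Choose a compact nowhere dense $S\subset\mathbf R$ such that $E=B\cap\{x_1\in S\}$ has positive measure. Let $h\in\mathcal N$ be bounded and vanish outside $E$, and write $h=Pu$ as in lemma 2.

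Let $(a,b)$ be a bounded interval disjoint from $S$. In the slab $a<x_1<b$ we have $Pu=0$. If the support of $u$ met this slab, the function

$$\varphi=x_2-\frac1{(x_1-a)(b-x_1)}$$

would attain a maximum on the intersection. By Holmgren's theorem [4, theorem 8.6.5], an exterior normal to the support of a solution of an analytic linear equation is characteristic. But $d\varphi$ is non-zero and has no $dt$ component, so it is not characteristic.

Thus $u=0$ for $x_1\notin S$. Since $u\in H^1$, it is continuous in $x_1$ with values in $L^2$. Hence $u=0$ and $h=0$, so condition (iii) of theorem 1 fails. ■

## Non convex problems for Darboux integrable operators.

From now on $d=1$. We use the characteristic coordinates $\xi=t-x$, $\eta=t+x$, in which

$$P=4(\partial_\xi\partial_\eta+q),\qquad q=V/4 .$$

We call $P$ *Darboux integrable* when the following condition holds.

(D.I.) Near almost every point of $\Omega$ there are smooth complex valued functions $a_0,\dots,a_N$ and $b_0,\dots,b_M$, with $a_Nb_M\ne0$, such that

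$$\sum_{j=0}^Na_j(\xi,\eta)\,g^{(j)}(\xi)\qquad\text{and}\qquad\sum_{j=0}^Mb_j(\xi,\eta)\,\tilde g^{(j)}(\eta)\tag{3}$$

solve $Pu=0$ for all smooth $g,\tilde g$.

THEOREM 4. *(D.I.) implies (E.P.).*

*Proof.* We verify (iii) of theorem 1. Choose a density point of $E$ near which (3) is available. Around it take a small rectangle $Q=[\xi_0,\xi_1]\times[\eta_0,\eta_1]$, and a ball $B\subset Q$ as in lemma 2.

We claim that on $Q$ every smooth solution $w$ is a sum $w_1+w_2$ of the two expressions (3). Solving a linear ordinary differential equation for $g$, we arrange that $w_1=w$ on the side $\eta=\eta_0$. Solving one for $\tilde g$, with zero Cauchy data at $\eta_0$, we arrange that $w_2=w-w_1$ on the side $\xi=\xi_0$. Since $w-w_1$ vanishes at the corner, $\tilde g^{(M)}(\eta_0)=0$ as well. Hence $w_2=0$ on $\eta=\eta_0$, and the claim follows from uniqueness in the Goursat problem.

Let $c_1,\dots,c_s$ be the real and imaginary parts of all the $a_j$ and $b_j$. By the claim and lemma 2(b), it suffices to find a bounded $h\ne0$, carried by $E\cap B$, such that each $c_kh$ has zero integral on almost every characteristic line.

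Put $L=2s+1$. Consider a square of side $L\delta$ centred at the density point, divided into $L^2$ cells. For small $\delta$ it lies in $B$, and its part outside $E$ has smaller measure than one cell. So the set $E_0$ of points $y$ of the lower left cell such that

$$y_{il}=y+\delta(i,l)\in E\qquad\text{for all }0\le i,l<L$$

has positive measure. For $y\in E_0$ consider the equations

$$\sum_ic_k(y_{il})h(y_{il})=0\quad\forall k,l,\qquad\qquad\sum_lc_k(y_{il})h(y_{il})=0\quad\forall k,i.$$

These are $2sL$ homogeneous equations in $L^2>2sL$ unknowns. Select a solution of norm one, measurably in $y$, and put $h=0$ elsewhere. This $h$ has the required properties. ■

For a time independent potential there is a convenient test. Suppose that a polynomial $\chi(x,\lambda)=\sum_{j=0}^Np_j(x)\lambda^j$, with $p_N\not\equiv0$, satisfies

$$\chi''-2\lambda\chi'=V\chi,\tag{4}$$

where primes denote derivatives in $x$. Equivalently,

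$$2p_{j-1}'=p_j''-Vp_j\quad(0\le j\le N+1),\qquad p_{-1}=p_{N+1}=0.\tag{5}$$

Then $p_N$ is a non-zero constant, and $\sum p_j(x)g^{(j)}(t-x)$ solves $Pu=0$. Reversing time gives the second expression in (3). So (D.I.) holds.

We close this section with a time dependent example. If $q=-2\alpha'(\xi)\beta'(\eta)(\alpha(\xi)+\beta(\eta))^{-2}$, direct differentiation shows that

$$\frac{g'(\xi)}{\alpha'(\xi)}-\frac{2g(\xi)}{\alpha(\xi)+\beta(\eta)}$$

is a solution, and the same is true with the two variables exchanged. Taking $\alpha=1+\xi^2$ and $\beta=\eta^2$, we see that (E.P.) holds for

$$V=-32\,\frac{t^2-x^2}{(1+2t^2+2x^2)^2}.$$

## Confined waves.

Let $K=[\xi_0,\xi_1]$. Consider the equation

$$\partial_\eta u(\xi,\eta)=-\int_{\xi_0}^\xi q(s,\eta)\,u(s,\eta)\,ds\tag{6}$$

as a linear ordinary differential equation, in the variable $\eta$, in the complex Banach space $C(K)$. A *wave confined to $K$* is a non-zero solution of (6) that vanishes for $\xi$ outside a fixed compact subset of the interior of $K$. Extended by zero in $\xi$, it solves $Pu=0$ in the sense of distributions.

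LEMMA 5. *Suppose that (E.P.) holds. Let $K,J$ be non-degenerate compact intervals with $K\times J\subset\Omega$. Then there is a real wave confined to $K$, defined for $\eta$ in an open subinterval of $J$.*

*Proof.* Take a ball $B$ with $4B$ in the interior of $K\times J$. Choose a compact nowhere dense $S$ such that $E=B\cap\{\eta\in S\}$ has positive measure. By theorem 1 and lemma 2 there is a continuous $u\not\equiv0$, supported in $4B$, with $Pu=0$ outside $E$.

Since $S$ is nowhere dense, $u(\cdot,\eta)\ne0$ for all $\eta$ in some open interval disjoint from $S$. On this interval $\partial_\xi\partial_\eta u=-qu$, and integration in $\xi$ gives (6). ■

The operator on the right of (6) is bounded on $C(K)$ and depends analytically on $\eta$. A confined wave therefore continues analytically along every path in the complex $\eta$-plane along which $q(\xi,\cdot)$, $\xi\in K$, is regular. The continuation stays confined by the identity theorem. It is nowhere the zero element of $C(K)$, by uniqueness.

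If $\Gamma$ is such a path and $G=\int_\Gamma\max_K|q|\,|d\eta|$, Picard's series shows that continuation along $\Gamma$ multiplies the norm in $C(K)$ by at most

$$\sum_{k\ge0}\frac{(|K|G)^k}{(k!)^2}\le\exp\big(2\sqrt{|K|G}\big).\tag{7}$$

## Non convex problems for potentials bounded below.

An *$N$-soliton potential* is a function

$$V(x)=-2\frac{d^2}{dx^2}\log\det\Big(\delta_{ij}+\frac{c_ic_j\,e^{-(\kappa_i+\kappa_j)x}}{\kappa_i+\kappa_j}\Big)_{i,j=1}^N,$$

where the $c_j$ are positive and the $\kappa_j$ are positive and distinct. For $N=0$ we mean $V=0$. We use two classical facts about the equation $-\psi''+V\psi=z\psi$ on the line.

(W) [5, chapter 9]. Let $V\ge-\omega^2$ be continuous, and let $z\notin[-\omega^2,+\infty)$. Up to a factor there is exactly one non-zero solution $\psi_\pm$ that is square integrable near $\pm\infty$, and it has no zeros. The function $m_\pm(x,z)=\psi_\pm'(x)/\psi_\pm(x)$ is holomorphic in $z$, and $\pm\operatorname{Im}m_\pm$ has the sign of $\operatorname{Im}z$.

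(S) [6], [7]. A real potential with $\int(1+x^2)|V|\,dx<+\infty$ and zero reflection coefficient is an $N$-soliton potential. For an $N$-soliton potential, (4) has a solution that is a monic polynomial of degree $N$ in $\lambda$.

THEOREM 6. *Let $V=V(x)$ be real analytic and bounded below on $\mathbf R$. Then (E.P.) and (D.I.) are equivalent, and they hold if and only if $V$ is an $N$-soliton potential for some $N\ge0$.*

*Proof.* By (S) and theorem 4, we only need to show that (E.P.) forces $V$ to be a soliton potential. Let $V\ge-\omega^2$, with $\omega>0$.

*Step 1: the Weyl functions are rational in $\lambda=\sqrt{-z}$.* Continue the wave of lemma 5 to all real $\eta$, and mollify it in $t$. We obtain a smooth real solution $u\not\equiv0$ on $\mathbf R^2$, on whose support $t-x$ is bounded. The energy

$$\mathcal E(t)=\int\big(u_t^2+u_x^2+(V+\omega^2+1)u^2\big)\,dx$$

satisfies $|\mathcal E'|\le(\omega^2+1)\mathcal E$. Hence $\|u(\cdot,t)\|_{L^2}\le Ce^{C|t|}$.

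The function $\psi(x,\lambda)=\int e^{-\lambda t}u(x,t)\,dt$ is entire in $\lambda$, is not identically zero, and solves

$$\psi''=(V+\lambda^2)\psi.\tag{8}$$

By the energy bound and the position of the support, $\psi(\cdot,\lambda)$ is square integrable near $\pm\infty$ when $\pm\operatorname{Re}\lambda$ is large. It follows from (W) that, for each $x$, the quotient $m(x,\lambda)=\psi'/\psi$ is a well defined meromorphic function of $\lambda\in\mathbf C$. By analytic continuation,

$$m(x,\lambda)=m_\pm(x,-\lambda^2)\qquad\text{for }\pm\operatorname{Re}\lambda>0,\quad\lambda\notin[-\omega,\omega].$$

Consequently $\operatorname{Im}m<0$ in both open upper quadrants. There is no pole on the positive imaginary axis, because near a pole $\operatorname{Im}m$ is positive on some open set.

Thus $-m(x,\cdot)$ maps the upper half plane into itself, is real on the real axis, and has only finitely many poles, all in $[-\omega,\omega]$. By the Herglotz representation it is rational, and its poles are simple with negative residues.

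*Step 2: a polynomial solution of (4).* Write $m(0,\cdot)=r_1/r_0$ with coprime real polynomials of degree at most $n$. Let $\Psi$ solve (8) with $\Psi(0,\lambda)=r_0(\lambda)$ and $\Psi'(0,\lambda)=r_1(\lambda)$. Then $\Psi'/\Psi=m$, and $\Psi(\cdot,\lambda)\not\equiv0$ for every $\lambda$. The function $\chi=e^{\lambda x}\Psi$ solves (4).

Fix $x>0$. The standard estimate

$$|\Psi(x,\lambda)|\le C(1+|\lambda|)^ne^{|\operatorname{Re}\lambda|x}$$

shows that $\chi(x,\cdot)$ is entire of exponential type, and is $O(|\lambda|^n)$ for $\operatorname{Re}\lambda\le0$. For large positive $\lambda$, the solution $\Psi$ is square integrable near $+\infty$. The maximum principle then gives

$$|\Psi(x,\lambda)|\le|r_0(\lambda)|\,e^{-x\sqrt{\lambda^2-\omega^2}},$$

so $\chi=O(\lambda^n)$ on the positive axis too.

By the Phragmén–Lindelöf theorem in the two right quadrants, $\chi(x,\cdot)$ is a polynomial of degree at most $n$. By analyticity in $x$, this holds for all real $x$. The leading coefficient is constant by (5), so we may take $\chi$ monic, of degree $N$. If $N=0$, then (4) gives $V=0$. Assume that $N\geq1$.

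*Step 3: identification of $V$.* The functions $\chi$ and $\chi'$ have no common zero, and $-m=\lambda-\chi'/\chi$. By step 1, the roots $\mu_j(x)$ of $\chi(x,\cdot)$ are simple and lie in $[-\omega,\omega]$. Moreover

$$-m(x,\lambda)=\lambda+\sum_{j=1}^N\frac{\mu_j'(x)}{\lambda-\mu_j(x)},\qquad\mu_j'<0 .$$

In particular the coefficients of $\chi$ are bounded. By (5), $V=-2p_{N-1}'=2\sum\mu_j'<0$.

The Wronskian of $\Psi(\cdot,\lambda)$ and $\Psi(\cdot,-\lambda)$ does not depend on $x$, and it equals

$$2\lambda\,\chi(x,\lambda)\,\chi(x,-\lambda)\Big(1+\sum_j\frac{\mu_j'}{\lambda^2-\mu_j^2}\Big).$$

Each sum $\mu_i+\mu_j$ is strictly decreasing, so we can choose $x$ with the $\mu_j^2$ distinct. As a function of $\lambda^2$, the last factor then has a zero between any two consecutive $\mu_j^2$ and a zero beyond the largest. So the Wronskian has $N$ distinct positive zeros $\kappa_j$. At these zeros the two solutions are proportional, which means that

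$$\chi(x,-\kappa_j)=\beta_j\,e^{-2\kappa_jx}\chi(x,\kappa_j)\qquad\text{for all }x,$$

with constants $\beta_j\ne0$.

By Lagrange interpolation, the monic polynomial $\chi(x,\cdot)$ converges exponentially fast to $\prod(\lambda\pm\kappa_j)$ as $x\to\pm\infty$. Since $|V|=2p'_{N-1}$, the tails of $\int|V|$ are exponentially small. Hence $\int(1+x^2)|V|\,dx<+\infty$.

Finally, for real $k\neq0$, the solution $\Psi(x,-ik)$ is asymptotic to a non-zero multiple of $e^{ikx}$ at both ends of the line. The reflection coefficient is therefore zero, and (S) completes the proof. ■

Thus (E.P.) fails for every non-zero analytic potential on the line that is periodic or non-negative. For $V=-a\cosh^{-2}x$ it holds exactly at the classical reflectionless values $a=N(N+1)$.

## Non convex problems for rational potentials.

In this section $V$ is a rational function of $(x,t)$, without poles on $\overline\Omega$. In lemmas 7, 8 and 9 we assume that (E.P.) holds.

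Equation (6) depends only on the differential $q\,d\eta$, which we regard as a differential on the Riemann sphere, with parameter $\xi$. Fix $(\xi_*,\eta_*)\in\Omega$, with $\xi_*$ outside a finite exceptional set. For $\xi$ in a small complex disc $U$ centred at $\xi_*$, the poles of $q\,d\eta$ depend holomorphically on $\xi$, have constant orders, and stay in disjoint small discs. Each pole is either *fixed*, that is independent of $\xi$, or *moving*, that is finite with non-zero derivative in $\xi$.

Near each pole we use a coordinate $\zeta$ in place of $\eta$, and write $q\,d\eta=\tilde q\,d\zeta$. We choose it so that a fixed pole is at $\zeta=0$ and a moving pole is at $\zeta=\xi$.

Finitely many times, we shall move $\xi_*$ slightly along the real axis and shrink $U$. For $0\le\sigma\le1$ put

$$U_\sigma=\{|\xi-\xi_*|<(1+\sigma)\rho\},$$

where $\rho$ is chosen so that $\overline{U}_1\subset U$. By lemma 5, every non-degenerate compact real interval $K\subset U_0$ carries a confined wave. This wave continues along all paths in the complement of $\Sigma_K$, the set swept by the poles as $\xi$ runs through $K$. The constants $C,c$ below do not depend on $K$.

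For $w\in C(K)$ define

$$\|w\|_\sigma=\sup\Big\{\Big|\int_Kw\varphi\,d\xi\Big|:\ \varphi\text{ holomorphic and }|\varphi|\le1\text{ on }U_\sigma\Big\}.$$

These are norms, since polynomials are dense in $C(K)$. They decrease as $\sigma$ increases, and $\|w\|_0\le|K|\max|w|$. If $a$ is holomorphic on $U$, then $\|aw\|_\sigma\le\sup_{U_1}|a|\,\|w\|_\sigma$. If $w\in C^1(K)$ vanishes at the endpoints, Cauchy's inequality gives

$$\|w'\|_{\sigma+\delta}\le(\rho\delta)^{-1}\|w\|_\sigma.\tag{9}$$

LEMMA 7. *Every solution of (6) is single valued on the complement of $\Sigma_K$.*

*Proof.* The fundamental group is generated by finitely many loops around the small discs, and these loops can be chosen independently of $K$. By Picard's series, continuation along one of them is an operator $I+B$, with

$$Bw(\xi)=\int_{\xi_0}^\xi b(\xi,s)\,w(s)\,ds.$$

The kernel $b$ is holomorphic on $U\times U$ and does not depend on $K$.

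Suppose that $b\not\equiv0$. Write $b=(\xi-s)^{\ell-1}b_0(\xi,s)$, with $\ell\ge1$ and $b_0(\xi,\xi)\not\equiv0$. After moving $\xi_*$ and shrinking $U$, we may assume that $b_0(\xi,\xi)\ne0$ on $U$. Then

$$(Bw)^{(\ell)}(\xi)=(\ell-1)!\,b_0(\xi,\xi)\,w(\xi)+\int_{\xi_0}^\xi b_1(\xi,s)\,w(s)\,ds,\qquad b_1=\partial_\xi^\ell b .$$

The transpose of the operator on the right is

$$\varphi\mapsto(\ell-1)!\,b_0(\xi,\xi)\,\varphi(\xi)+\int_\xi^{\xi_1}b_1(s,\xi)\,\varphi(s)\,ds .$$

Integrating along segments, we see that this is a Volterra operator of the second kind on the bounded holomorphic functions on $U_\sigma$. Its inverse is bounded independently of $\sigma$ and $K$. Hence

$$\|w\|_\sigma\le C\,\|(Bw)^{(\ell)}\|_\sigma.\tag{10}$$

Let $w\ne0$ be the value of a confined wave at the base point of the loop. All the functions $(I+B)^kw$ vanish near the endpoints of $K$, and therefore so do all the $B^kw$. We may thus apply (10) and (9) repeatedly, with $\delta=1/(n\ell)$, and obtain

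$$\|w\|_1\le C^nn^{n\ell}\,\|B^nw\|_0 .$$

On the other hand, the bound $|b|\le C|\xi-s|^{\ell-1}$ gives

$$\max|B^nw|\le\frac{C^n|K|^{n\ell}}{(n\ell)!}\max|w|.$$

Since $n^{n\ell}\le e^{n\ell}(n\ell)!$, we get $\|w\|_1\le(C|K|^\ell)^n|K|\max|w|$ for every $n$. If $K$ is short, this forces $w=0$, a contradiction. Therefore $b\equiv0$. ■

LEMMA 8. *There are no fixed poles. In particular $q\,d\eta$ is regular at $\eta=\infty$.*

*Proof.* Suppose that $\tilde q=\zeta^{-k}a(\xi,\zeta)$, with $k\ge1$ and $a$ holomorphic and without zeros. Let $u$ be a confined wave. By lemma 7 it is holomorphic in a punctured neighbourhood of $\zeta=0$.

Let $k=1$. By (7), $u$ grows more slowly than every negative power of $|\zeta|$, so its singularity is removable. Its first non-zero Taylor coefficient $u_j$ satisfies

$$j\,u_j(\xi)=-\int_{\xi_0}^\xi a(s,0)\,u_j(s)\,ds.$$

This Volterra equation has only the zero solution, a contradiction.

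Let $k\ge2$. Fix a small $\zeta_0\ne0$, put $\Lambda=|\zeta_0|^{(1-k)/2}$, and define

$$H(\sigma)=\sup\big\{\|u(\cdot,\zeta)\|_\sigma:\ |\zeta-\zeta_0|\le(1-\sigma)|\zeta_0|/2\big\}.$$

We have $u=-\tilde q^{-1}\partial_\xi\partial_\zeta u$. Using (9) and Cauchy's inequality in $\zeta$, we find

$$H(\sigma+1/n)\le Cn^2\Lambda^{-2}H(\sigma).$$

Take $n$ to be the integer part of $c\Lambda$, with $c>0$ small. Then $H(1)\le e^{-n}H(0)$. By (7), $H(0)=O\big(\exp(C|K|^{1/2}\Lambda)\big)$ as $\zeta_0\to0$.

If $K$ is short, it follows that $\|u(\cdot,\zeta_0)\|_1=O(e^{-c\Lambda/2})$. Every moment $\int_K\xi^ju\,d\xi$ is then a holomorphic function of $\zeta$ with a zero of infinite order at $0$. Hence $u=0$, again a contradiction. ■

LEMMA 9. *Consider a moving pole of order at most two. There is an integer $k_0$, independent of $K$, with the following property. For every confined wave $u$ and every $\xi\in K$, the function $u(\xi,\cdot)$ extends meromorphically to the corresponding disc, and its only possible singularity there is a pole of order less than $k_0$ at $\zeta=\xi$.*

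*Proof.* By lemma 7, $u$ is single valued in the disc slit along $K$. Let $s\in K$. The restriction of $u$ to $[\xi_0,s]$ solves (6) in $C([\xi_0,s])$, and this equation is regular for $\zeta\notin[\xi_0,s]$. The monodromy around the shorter slit is still trivial, so the restriction extends to its complement.

Since $u$ is confined, it also satisfies

$$\partial_\zeta u=\int_\xi^{\xi_1}\tilde q\,u\,ds.$$

In the same way, its restriction to $[s,\xi_1]$ extends to $\zeta\notin[s,\xi_1]$. Together these extensions make $u$ continuous on the whole set $\zeta\ne\xi$, and holomorphic in $\zeta$ there.

We therefore have a Laurent expansion

$$u(\xi,\xi+z)=\sum_{k\in\mathbf Z}g_k(\xi)\,z^{-k}.$$

The $g_k$ vanish near the endpoints of $K$, and

$$(\max|g_k|)^{1/k}\to0\qquad\text{as }k\to+\infty.\tag{11}$$

Write $\tilde q(\xi,\xi+z)=\sum_{i\ge0}q_i(\xi)z^{i-2}$, where $|q_i|\le C^{i+1}$ on $U_1$. In the variables $(\xi,z)$ the equation reads $(\partial_\xi-\partial_z)\partial_zu+\tilde qu=0$. Comparing coefficients, we get for $k\ge1$

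$$\big(k(k+1)-q_0\big)g_k=-(k+1)g_{k+1}'+\sum_{i\ge1}q_i\,g_{k+i}.\tag{12}$$

Choose $k_0\ge1$ with $k_0(k_0+1)\ge2\sup_{U_1}|q_0|$. For an integer $L>k_0$ put

$$H_k=\|g_k\|_{\sigma_k},\qquad\sigma_k=\max(0,1-k/L).$$

By (12) and (9) there is $C_1\ge1$, independent of $L$, such that

$$H_k\le\frac Lk\sum_{i\ge1}C_1^iH_{k+i}\qquad(k_0\le k<L).$$

The sums $S_k=\sum_{i\ge0}C_1^iH_{k+i}$ therefore satisfy $S_k\le(2C_1L/k)\,S_{k+1}$ in this range. Hence, for every $k\ge k_0$,

$$\|g_k\|_1\le S_{k_0}\le(2eC_1)^LS_L.$$

By (11) the right side tends to zero as $L\to\infty$. Thus $g_k=0$ for $k\ge k_0$. ■

We can now prove the second characterization.

THEOREM 10. *Let $V(x,t)$ be a real rational function without poles on $\overline\Omega$. Suppose that at least one of the following conditions holds:*

(a) *every irreducible complex factor of the denominator of $V$ that is not proportional to some $t\pm x-c$, $c\in\mathbf C$, has multiplicity at most two;*

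(b) *$V$ does not depend on $t$.*

*Then (E.P.) holds if and only if $P$ is Darboux integrable.*

*Proof.* By theorem 4 we only need to deduce (D.I.) from (E.P.).

*Case (a).* Let $D(\xi,\eta)$ be the denominator of $q$, and let $u$ be a confined wave. All moving poles have order at most two. By lemmas 7, 8 and 9, each $u(\xi,\cdot)$ is a rational function, regular at infinity, whose poles are zeros of $D(\xi,\cdot)$ and have order less than a fixed $k_0$. Hence

$$u(\xi,\eta)=D(\xi,\eta)^{-k_0}\sum_{l=0}^Lw_l(\xi)\,\eta^l,\qquad L=k_0\deg_\eta D.\tag{13}$$

The vector $w=(w_l)$ is continuous, non-zero and compactly supported in the interior of $K$.

Substitute (13) in $Pu=0$, clear denominators and compare powers of $\eta$. We obtain an equivalent system $Aw=0$ of ordinary differential equations with polynomial coefficients. This system does not depend on $K$.

The ring $\mathbf C(\xi)[d/d\xi]$ is left and right Euclidean. So there are invertible matrices $S,T$ over it such that $SAT$ is a rectangular diagonal matrix [8, chapter 3]. Suppose that $SAT$ has no zero column. Choose $K$ so that it avoids the poles of the coefficients of $S,T,T^{-1}$ and the singular points of the diagonal entries. Each component of $T^{-1}w$ is then a compactly supported distribution solving a non-singular homogeneous linear ordinary differential equation. It vanishes, so $w=0$, a contradiction.

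Thus some column $T_j$ of $T$ satisfies $AT_j=0$, and $T_j\ne0$ because $T$ is invertible. Inserting $w=T_jg$ in (13), we get a solution $\sum a_i(\xi,\eta)g^{(i)}(\xi)$ for arbitrary $g$. The $a_i$ are rational and not all zero, so the last non-zero one is finite and non-vanishing almost everywhere. This is the first expression in (3). Exchanging $\xi$ and $\eta$ gives the second.

*Case (b).* By lemma 8, $V=\sum_{i\ge2}V_ix^{-i}$ near infinity, and a confined wave $u$ is holomorphic at $\eta=\infty$. For large complex $x$ put

$$F(x,\lambda)=\int_Ke^{-\lambda\xi}\,u(\xi,\xi+2x)\,d\xi=\sum_{j\ge0}F_j(\lambda)\,x^{-j}.$$

The $F_j$ are entire. Also $F_0\not\equiv0$, because $u(\cdot,\infty)\ne0$. The function $F$ solves (4), so

$$2\lambda(j+1)F_{j+1}=-j(j+1)F_j+\sum_{i=0}^jV_{j+2-i}F_i.\tag{14}$$

Hence, for $j\ge1$, $F_j/F_0$ is a polynomial in $1/\lambda$ without constant term. Let $N$ be the order of vanishing of $F_0$ at $\lambda=0$. Since the $F_j$ are entire, all these polynomials have degree at most $N$.

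Therefore $\chi=\lambda^NF/F_0$ is a monic polynomial in $\lambda$ that solves (4) for large $x$. By (5), its coefficients continue analytically along every path avoiding the poles of $V$. So (D.I.) holds. ■

We end with two examples. By lemma 8, (E.P.) fails for every non-zero polynomial $V(x,t)$.

For $V=ax^{-2}$, relation (14) becomes

$$2\lambda(j+1)F_{j+1}=\big(a-j(j+1)\big)F_j.$$

The degrees of the $F_j/F_0$ are bounded only if $a=N(N+1)$ for some integer $N\geq0$. For these values the recursion terminates and gives a polynomial solution of (4). So (E.P.) holds exactly for them.

Now the radial wave operator $\partial_t^2-\partial_r^2-(n-1)r^{-1}\partial_r$ is conjugate, by a power of $r$, to the case $a=(n-1)(n-3)/4$. Condition (iii) of theorem 1 is not affected by this conjugation. Thus, on domains away from $r=0$, the radial wave operator has the existence property if and only if the dimension $n$ is odd.

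## Some final considerations.

For linear ordinary differential equations, existence without convexity does not depend on the coefficients. This goes back to Neustadt [9] and Olech [10], and [1] belongs to the same line of work. The method of theorem 1 is Lindenstrauss's proof of Lyapunov's theorem [11]. Its condition (iii) is the one introduced for infinitely many constraints by Kingman and Robertson [12] and by Knowles [13].

In several variables, the closest earlier results that we know are the Lyapunov theorems for integrals along finitely many families of parallel lines, due to Gutmann, Kemperman, Reeds and Shepp [14] and to Bressan [15]. Bressan and Flores [16] applied such results to controlled wave equations. The grid construction in theorem 4, and with it the case $V=0$, comes from these works. Theorem 3 is in the spirit of John's theorem on non-admissible Cauchy data [17].

The equations solvable in the form (3) were studied by Laplace, Moutard and Darboux [18]. Kundt and Newman [19] related them to the propagation of waves without tails. Joining the two Weyl functions of a reflectionless potential into one Herglotz function is a device of Marchenko [20]. The role of trivial monodromy for rational potentials is known from the work of Duistermaat and Grünbaum [21]. The norms $\|\cdot\|_\sigma$ are those of the usual proof of the Cauchy–Kovalevskaya theorem in a scale of Banach spaces.

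What is new here is the necessity in theorems 6 and 10. There no decay, scattering property or closed form solution is assumed: integrability is deduced from the solvability of the minimum problems alone.

We have not classified all analytic potentials in one space dimension. In particular, for a time dependent rational potential with a non-characteristic pole of order three or more, lemmas 7 and 8 still apply but the proof of lemma 9 does not. That case remains open.
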